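# Differentially Private Analysis of Outliers with an Approximate Radius

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies private counts of distance-based outliers when the radius has to be respected only up to a factor $c\ge1$. For an exact radius, the sensitivity of the count is exponential in the dimension $d$. We show that the optimal error at one radius is $\Theta(\min\{N,kA_d(c)/\epsilon\})$. Here $N$ is the number of records, $k$ is the neighbor threshold, and $A_d(c)$ is the largest number of points in the unit ball with pairwise distances greater than $c$. On large databases the error is thus exponential in $d$ for $c<\sqrt2$, linear for $c=\sqrt2$, and bounded independently of $d$ for $c>\sqrt2$.

Our main result concerns all radii at once. For each fixed $c>\sqrt2$, a polynomial-time mechanism releases the counts for every radius in $[1,2^T]$ with maximum error $O(k\log^2T/\epsilon)$, which is optimal up to a constant factor. We also give a stable approximate outlier detector, which makes subspace discovery and other private analyses of the outliers dimension-free for $c>\sqrt2$.

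## 1 Introduction

A record is a distance-based outlier if fewer than $k$ other records lie within distance $r$ of it [2]. Okada, Fukuchi, Kakizaki and Sakuma [1] asked how to release the number of outliers under differential privacy, and they found a geometric obstacle. One record can be the $k$th neighbor of many mutually distant records. Their upper bound on the global sensitivity is $kK_d+1$, where the kissing number $K_d$ is exponential in $d$.

This analysis treats the radius as exact. An analyst rarely knows it so well, and in the experiments of [1] it is tuned separately for each dataset. Two questions follow. How much of the kissing number survives if the answer may lie anywhere between the counts at radii $cr$ and $r$? What does it cost to answer at every radius, so that the analyst can choose one afterwards?

We answer both. The second amounts to releasing the distribution of $k$-nearest-neighbor distances, which are standard outlier scores [3] and the usual guide for choosing the radius of DBSCAN [4].

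### 1.1 Related Works

The closest work is [1], which uses smooth sensitivity [5] to reduce the noise on favorable databases. Its worst-case error remains exponential in $d$. Later studies of private distance-based outliers weaken the privacy definition [6] or score test points using a private grid [7].

Sandwiching an answer between two radii is standard in geometric computation [8]. Under privacy it has been used for DBSCAN, with additive slack exponential in $d$ [9], and for counting the neighbors of a public query point [10]. In an outlier count, the centers of the balls are themselves private.

Replacing a sensitive graph statistic by an optimization problem comes from node privacy [11]. Kalemaj et al. [12] control the error for connected components by the size of induced stars, and apply this to geometric graphs in the plane. Day, Li and Lyu [13] introduced the greedy degree projection that we use in Section 6; see also [14]. FriendlyCore [15] is a stable filter for the different setting in which the retained records must be close to most of the database.

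We also use Rankin's bounds on spherical codes [16], a variant of the theta body [17, 18], and the binary tree mechanism [19, 20]. To our knowledge, the optimal error for outlier counts with an approximate radius has not been determined before, either at one radius or at all radii.

### 1.2 Our Contribution

**Count at one radius.** We determine the least possible global sensitivity exactly (Theorem 2). Taking $c=1$ closes the gap between the upper and lower bounds of [1]. We also determine the optimal error over all private mechanisms (Theorem 3). For fixed $c$ and large $N$ it is as follows.

| Radius factor | Optimal error |
|---|---|
| $1\le c<\sqrt2$ | $k\,2^{\Theta(d)}/\epsilon$ |
| $c=\sqrt2$ | $\Theta(kd/\epsilon)$ |
| $c>\sqrt2$ | $\Theta(k/\epsilon)$ |

**Count at all radii.** For fixed $c>\sqrt2$, the optimal error over $r\in[1,2^T]$ is $\Theta(k\log^2T/\epsilon)$, and it is attained in polynomial time (Theorems 4 and 5). The main tool is a semidefinite surrogate for the count. One record changes it in a simple way at small radii, and by a geometrically decaying amount at large radii.

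**Detection and discovery.** In $O(N^2d)$ time we select a set of records between the outlier sets at radii $cr$ and $r$, with stability within a factor of two of the best possible (Theorem 6). Any private analysis can then be run on this set.

## 2 Differential Privacy

A database is a list $X=(x_1,\dots,x_N)$ of records in $\mathbb R^d$. Records are distinguished by their indices and may coincide. Two databases are neighbors if they differ in one record. They then both arise by one *insertion* into a common database of size $N-1$.

**Definition 1** (Differential privacy [21]). A mechanism $\mathcal M$ is $(\epsilon,\delta)$-differentially private (DP) if, for all neighbors $X,X'$ and all events $E$,
$$\Pr[\mathcal M(X)\in E]\le e^\epsilon\Pr[\mathcal M(X')\in E]+\delta .$$

We write $\epsilon$-DP when $\delta=0$, and assume $0<\epsilon\le1$ throughout.

### 2.1 Sensitivity-based Methods

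The global sensitivity of $f$ is the largest value of $\|f(X)-f(X')\|_1$ over neighbors. If it is at most $\Delta$, adding independent Laplace noise of scale $\Delta/\epsilon$ to each coordinate is $\epsilon$-DP [21].

Given $m$ utilities of sensitivity at most $\Delta$, the $\epsilon$-DP exponential mechanism selects one within $(2\Delta/\epsilon)\ln(m/\beta)$ of the largest, with probability at least $1-\beta$ [22]. Privacy parameters add under composition.

### 2.2 Tools for Lower Bounds

If $X$ and $X'$ differ in at most $t$ records, iterating Definition 1 gives
$$\Pr[\mathcal M(X)\in E]\le e^{t\epsilon}\big(\Pr[\mathcal M(X')\in E]+\delta/\epsilon\big).\tag{1}$$

The next result is used only for the $\log^2T$ term of our lower bound.

**Theorem 1** (Harrison and Leeman [23]). Every $(1,1/n)$-DP mechanism that receives $n$ bits and estimates their $n$ prefix sums has expected maximum error $\Omega(\log^2n)$ on some input.

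## 3 Problem Statement

### 3.1 Outliers and Queries

Let $B(z,r)$ be the closed ball with center $z$ and radius $r$. Let $\rho_j(p)$ be the distance from record $p$ to its $j$th nearest other record. We set $\rho_0(p)=0$, and $\rho_j(p)=\infty$ if there are too few records. The outliers and their number are
$$O(X,k,r)=\{p:\rho_k(p)>r\},\qquad q(X,k,r)=|O(X,k,r)| .$$
The count is nonincreasing in $r$ and nondecreasing in $k$.

**Definition 2** (Error with radius factor $c$). The error of an answer $y$ at radius $r$ is its distance from the interval
$$[\,q(X,k,cr),\ q(X,k,r)\,].$$
The error of a curve $y(\cdot)$ on $[1,2^T]$ is the supremum of its errors over these radii. The error of a mechanism is its worst-case expected error over databases.

The factor $c$ relaxes only accuracy. Privacy is required for all neighbors.

### 3.2 Separated Points in a Ball

**Definition 3.** For $c\ge1$, let $A_d(c)$ be the largest number of points in the unit ball of $\mathbb R^d$ with pairwise distances strictly greater than $c$.

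The following facts are classical; part (iii) is Rankin's bound [16].

**Proposition 1.**

1. The maximum is attained by points on the unit sphere. In particular, $A_d(1)\le K_d$.
2. If $1\le c<\sqrt2$, then $e^{d(2-c^2)^2/8}\le A_d(c)\le3^d$.
3. $A_d(\sqrt2)=d+1$, and $A_d(c)=\min\{d+1,\lceil 2/(c^2-2)\rceil\}$ for $c>\sqrt2$.

*Proof.* (i) For unit vectors $v,v'$ and $t,t'\in[0,1]$, convexity gives $\|tv-t'v'\|\le\max\{1,\|v-v'\|\}$. Radial projection therefore preserves separation.

(ii) The upper bound is a volume comparison. For the lower bound, take a maximal separated subset of $\{\pm d^{-1/2}\}^d$. The balls of radius $c$ around its points cover this cube. By Hoeffding's inequality, each contains at most a fraction $e^{-d(1-c^2/2)^2/2}$ of it.

(iii) Suppose $m\ge2$ unit vectors are separated. Their inner products are less than $1-c^2/2\le0$, so $m\le d+1$. Expanding the squared norm of their sum gives $(m-1)(c^2-2)<2$. Conversely, a regular simplex with $m\le d+1$ unit vertices has squared edge length $2+2/(m-1)$. ∎

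For example, $A_d(3/2)\le8$ and $A_d(2)=1$ in every dimension. We abbreviate $A=A_d(c)$.

**Lemma 1.** Let $U$ be a set of records, each having at most $k-1$ other members of $U$ within distance $cr$. Then every ball of radius $r$ contains at most $kA$ members of $U$.

*Proof.* Repeatedly pick a remaining member in the ball, and discard it together with all members within distance $cr$. Each step discards at most $k$ records. The picked records are separated, so there are at most $A$ steps. ∎

## 4 Differentially Private Count at One Radius

Our lower bounds use the configuration of [1] with wider separation. A *star* of radius $r$ with $m\le A$ arms has $k$ records at each of $m$ points. These points lie on a sphere of radius $r$ and are more than $cr$ apart. The star is *on* if one further record, its *hub*, lies at the center, and *off* otherwise. Stars have three properties.

- The records of an on star, including the hub, are outliers exactly at radii below $r$.
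- The records of an off star are outliers at all radii up to $cr$. If $m=1$, they are outliers at every radius.
- An off star with $m\ge2$ has no outliers at radii of at least $2r$.

We always place different stars, and all unused records, too far apart to interact at the radii considered. Unused records are therefore outliers. Turning a star off moves its hub to such a remote position.

### 4.1 Exact Global Sensitivity

**Theorem 2.** Among functions satisfying $q(X,k,cr)\le f(X)\le q(X,k,r)$ for all $X$, the least global sensitivity is at most $kA_d(c)+1$. Equality holds if $N\ge kA_d(c)+1$.

*Proof.* Let $f(X)$ be the largest size of a set $W\subseteq O(X,k,r)$ that has at most $kA$ records in each ball of radius $r$. By Lemma 1, $O(X,k,cr)$ is such a set, so $f$ satisfies both inequalities.

Suppose $X'$ is obtained by moving record $p$ to $z$. From an optimal $W$ for $X$, delete $p$ and the at most $kA$ members in $B(z,r)$. The remaining members have gained no neighbor, so they form a feasible set for $X'$. Thus $f(X')\ge f(X)-kA-1$, and the reverse bound follows by symmetry.

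For the lower bound, take one star with $A$ arms. Any admissible $f$ equals $N$ when the star is off, and is at most $N-kA-1$ when it is on. ∎

For $c=1$, the only admissible function is the outlier count itself. Its sensitivity is therefore exactly $kA_d(1)+1$ on large databases. This explains the values $2k+1$ and $5k+1$ reported in [1] for $d=1,2$.

### 4.2 Optimal Error

**Theorem 3.** Let $N>k$ and $0\le\delta\le\epsilon/5$. The optimal error of an $(\epsilon,\delta)$-DP mechanism at one radius is $\Theta(\min\{N,kA_d(c)/\epsilon\})$, with absolute constants.

*Proof.* For the upper bound, either output $0$ or add Laplace noise to the function of Theorem 2.

For the lower bound, put
$$g=\min\{A\lfloor1/\epsilon\rfloor,\ \lfloor N/(k+1)\rfloor\}.$$
Distribute $g$ arms among $\lceil g/A\rceil\le1/\epsilon$ stars. With their hubs, they use at most $g(k+1)\le N$ records.

Let $E$ be the event that the answer is at least $N-gk/2$. If all stars are on, the error is at least $gk/2$ on $E$. If all are off, it is at least $gk/2$ outside $E$. These two failure probabilities cannot both be below $1/10$, since (1) would give $0.9\le e(0.1+0.2)$, which is false.

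Hence the error is at least $gk/20$, and $gk\ge\min\{kA/(2\epsilon),N/4\}$. ∎

Section 6 attains the upper bound in $O(N^2d)$ time.

## 5 Differentially Private Count at All Radii

### 5.1 Difficulty and Main Result

Dividing the privacy budget among $\Theta(T)$ radii multiplies the error by $\Omega(T)$. A tree mechanism avoids this loss only if one record changes the whole curve in a controlled way. Theorem 2 bounds the change at each radius separately and gives no such control. We construct a different surrogate that does.

**Theorem 4.** Fix $1\le c_0<c$, and let $T\ge2$. There is an $\epsilon$-DP mechanism whose error on $[1,2^T]$ is
$$O\Big(\frac k\epsilon\big(\log^2T+A_d(c_0)\log T\big)\Big).$$
For fixed $c>\sqrt2$, error $O(k\log^2T/\epsilon)$ is attained in time polynomial in $T$ and the input size. The constants depend only on $c$ and $c_0$.

The proof uses two lemmas, given in the next two subsections.

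### 5.2 A Surrogate Count and Its Sensitivity

Fix $\gamma>1$ with $c_0\gamma^2\le c$. We also allow an integer slack $s\ge0$ in the threshold. Theorem 4 uses $s=0$, and positive $s$ is needed only for Corollary 1. Put
$$b=k+s,\qquad \mu=\frac{b+1}{s+1}.$$

Let $\phi$ equal $0$ on $[0,1]$, equal $1$ on $[\gamma,\infty]$, and be linear in between. Give record $p$ the weight
$$u_p(r)=\frac1{s+1}\sum_{j=k}^{b}\phi\big(\rho_j(p)/r\big).$$
One insertion can change many weights, but only within one ball. We therefore limit how much any ball can contribute.

**Definition 4** (Capacity system). A capacity system with load $L\ge1$ assigns to each finite database $X$ and radius $r$ a compact set $P_r(X)\subseteq[0,1]^X$ with the following properties.

- **(P1)** If $X^+$ arises from $X$ by an insertion, restriction maps $P_r(X^+)$ into $P_r(X)$, and extension by zero maps $P_r(X)$ into $P_r(X^+)$.
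- **(P2)** If $B(x_p,2c_0\gamma r)$ contains at most $b+1$ records, then setting $a_p=1$ maps $P_r(X)$ into itself.
- **(P3)** $P_r(X)$ contains the indicator vector of $O(X,k,c_0\gamma r)$.
- **(P4)** For $a\in P_r(X)$, the sum of $a_p$ over any ball of radius $\gamma r$ is at most $(b+1)L$.

The surrogate count is
$$F_r(X)=\max_{a\in P_r(X)}\sum_pa_pu_p(r).$$
The weights equal $1$ on $O(X,k,c_0\gamma r)$ and vanish outside $O(X,b,r)$. Hence (P3) gives
$$q(X,k,c_0\gamma r)\le F_r(X)\le q(X,b,r).\tag{2}$$

Put $\kappa=(2c_0+1)\gamma$ and $\Gamma=2\kappa\gamma/(\gamma-1)^2$.

**Lemma 2.** Let $X^+$ arise from $X$ by inserting a record $z$, and let $D(r)=F_r(X^+)-F_r(X)$. There is a function $G$ such that:

1. $G$ is a linear combination of nonincreasing $[0,1]$-valued functions, with absolute coefficients summing to at most $3\mu$;
2. $\sum_{j\in\mathbb Z}|D(\gamma^j)-G(\gamma^j)|\le\Gamma\mu L$.

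*Proof.* Let $\tau\in[0,\infty]$ be the distance from $z$ to its $(b+1)$th nearest record of $X$. Let $V$ consist of the records of $X$ at distance less than $\tau$ from $z$, so $|V|\le b$. Write $u^+$ for the weights in $X^+$, and define
$$G(r)=u_z^+(r)-\sum_{p\in V}\big(u_p(r)-u_p^+(r)\big).$$

*Change of one weight.* Let $p$ be a record of $X$. If $\|x_p-z\|\ge\rho_b(p)$, its weight is unchanged. Otherwise the multiset $\{\rho_k(p),\dots,\rho_b(p)\}$ loses $\rho_b(p)$ and gains $\rho'=\max\{\rho_{k-1}(p),\|x_p-z\|\}$. In that case
$$u_p(r)-u_p^+(r)=\frac{\phi(\rho_b(p)/r)-\phi(\rho'/r)}{s+1}.\tag{3}$$
This proves (i), with coefficient sum at most $1+2b/(s+1)\le3\mu$.

If $\tau$ is finite, $B(z,\tau)$ contains at least $b$ records of $X$ other than $p$. Consequently, in (3),
$$\|x_p-z\|\le\rho'\le\rho_b(p)\le\|x_p-z\|+\tau .$$
Thus weights change only inside $B(z,\gamma r)$. Since $\phi$ is $1/(\gamma-1)$-Lipschitz, we also have
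$$0\le u_p(r)-u_p^+(r)\le\frac{\omega(r)}{s+1},\qquad u_z^+(r)\le\phi(\tau/r)\le\omega(r),\tag{4}$$
where $\omega(r)=\tau/((\gamma-1)r)$.

*Small radii: $\kappa r<\tau$.* The ball $B(z,\kappa r)$ contains at most $b+1$ records of $X^+$. Let $Z\subseteq V$ be the records of $X$ in $B(z,\gamma r)$. Property (P2) applies to each member of $Z$ in both databases, and to $z$ in $X^+$. We may therefore set all these coordinates to $1$ in the two maximizations.

The remaining weights agree. By (P1), the best contribution of the remaining coordinates is the same in both databases. Hence
$$D(r)=u_z^+(r)-\sum_{p\in Z}\big(u_p(r)-u_p^+(r)\big)=G(r).$$

*Large radii: $\kappa r\ge\tau$.* Restricting an optimal vector for $X^+$ gives $D(r)\le u_z^+(r)\le\omega(r)$. Extending an optimal vector for $X$ by zero, and using (P4) and (4), gives $D(r)\ge-\mu L\omega(r)$.

By (4) and $|V|\le b$, the value $G(r)$ lies in the same interval $[-\mu L\omega(r),\omega(r)]$. Thus $|D(r)-G(r)|\le2\mu L\omega(r)$. Finally, a geometric sum gives
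$$\sum_{j:\ \gamma^j\ge\tau/\kappa}\omega(\gamma^j)\le\frac{\kappa\gamma}{(\gamma-1)^2}.$$
This proves (ii). ∎

### 5.3 Efficient Computation of the Surrogate

**Lemma 3.** There is a capacity system with load $A_d(c_0)$. If $c_0>\sqrt2$, there is one with load $c_0^2/(c_0^2-2)$ for which $F_r$ can be computed deterministically, to any inverse-polynomial additive accuracy, in polynomial time.

*Proof.* For the first system, take all $a\in[0,1]^X$ satisfying (P4) with $L=A_d(c_0)$. Property (P1) is immediate, and (P3) follows from Lemma 1. Under the hypothesis of (P2), every ball of radius $\gamma r$ containing $x_p$ has at most $b+1$ records, so its constraint holds automatically.

For the second system, call $p,p'$ *near* if $\|x_p-x_{p'}\|\le c_0\gamma r$. In particular, $p$ is near itself. Let $P_r(X)$ consist of the diagonals $a$ of symmetric matrices $Y$ satisfying
$$Y\succeq aa^\top,\qquad 0\le Y_{pp'}\le a_p,\qquad \sum_{p'\text{ near }p}Y_{pp'}\le(b+1)a_p\tag{5}$$
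for all $p,p'$. Since $a_p\ge a_p^2$, we have $a\in[0,1]^X$.

Deleting a row and column, or adding a zero row and column, preserves (5). This gives (P1). For (P3), take $Y=aa^\top$.

For (P2), set $a_p=1$ and $Y_{pp'}=Y_{p'p}=a_{p'}$ for all $p'$. This replaces one row and column of $Y-aa^\top$ by zeros and preserves the entry bounds. It changes only the sum constraints of records near $p$. Each such record is near at most $b+1$ records, so its constraint follows from the entry bounds.

For (P4), let $Z$ be the records in $B(z,\gamma r)$. Put $m=\sum_{p\in Z}a_p$ and $v_p=(x_p-z)/(\gamma r)$. As $\|v_p\|\le1$ on $Z$,
$$\langle v_p,v_{p'}\rangle\le1-\frac{c_0^2}2+\frac{c_0^2}2\,\mathbf 1[p'\text{ near }p].$$
The matrix $Y$ is positive semidefinite and entrywise nonnegative, and $\sum_{p,p'\in Z}Y_{pp'}\ge m^2$. Therefore
$$0\le\sum_{p,p'\in Z}Y_{pp'}\langle v_p,v_{p'}\rangle\le-\Big(\frac{c_0^2}2-1\Big)m^2+\frac{c_0^2}2(b+1)m .$$
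Hence $m\le(b+1)c_0^2/(c_0^2-2)$.

For the running time, take $c_0$, $\gamma$ and the input rational. By a Schur complement, (5) is a semidefinite program with a bounded feasible set. With $\theta=1/(2N)$, this set contains a ball of inverse-polynomial radius around the matrix with diagonal entries $\theta$ and other entries $\theta^2$; here we use $b+1\ge2$. The ellipsoid method [24] therefore applies. Rounding each weight by at most $\nu$ changes the optimum by at most $N\nu$. ∎

### 5.4 The Mechanism

Let $n=1+\lceil T/\log_2\gamma\rceil$ and $\lambda=\lceil\log_2n\rceil$.

**Algorithm 1** (Count at all radii).

1. For $j=0,\dots,n-1$, deterministically compute $\tilde F_j$ within $1/n$ of $F_{\gamma^j}(X)$.
2. For each dyadic interval $J\subseteq\{0,\dots,2^\lambda-1\}$, draw Laplace noise $\zeta_J$ of scale $12\mu\lambda/\epsilon$.
3. For each $j$, draw Laplace noise $\xi_j$ of scale $4(\Gamma\mu L+1)/\epsilon$. All noise variables are independent.
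4. Release $y_j=\tilde F_j+\xi_j+\sum_{J\ni j}\zeta_J$. Answer radius $r$ by $y_j$ for the least $j$ with $\gamma^j\ge r$.

*Proof of Theorem 4.* We first prove privacy. Apply Lemma 2 to the two insertions that produce neighbors $X$ and $X'$.

A nonincreasing vector in $[0,1]^n$ is a convex combination of indicators of prefixes, including the empty prefix. Each prefix is a disjoint union of at most $\lambda$ dyadic intervals. Including the numerical errors, we obtain
$$\tilde F(X)-\tilde F(X')=\sum_Jw_J\mathbf 1_J+e,\qquad \|w\|_1\le6\mu\lambda,\qquad \|e\|_1\le2\Gamma\mu L+2 .$$
The output on $X$ with noise $(\zeta,\xi)$ equals the output on $X'$ with noise $(\zeta+w,\xi+e)$. Each of these two shifts changes the noise density by a factor of at most $e^{\epsilon/2}$. The mechanism is thus $\epsilon$-DP.

We next bound the error. The index $j$ used for radius $r$ satisfies $r\le\gamma^j<\gamma r$. Since $c_0\gamma^2\le c$, (2) gives
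$$q(X,k,cr)\le F_{\gamma^j}(X)\le q(X,k+s,r).$$

A Laplace variable $W$ of scale $\sigma$ satisfies $\mathbb Ee^{\pm W/(2\sigma)}=4/3$. By the exponential moment bound, the largest absolute value among $m$ sums, each of at most $\ell$ independent such variables, has expectation at most
$$2\sigma(\ln(2m)+\ell).\tag{6}$$
Apply this to $\zeta$ with $\ell=\lambda+1$ and to $\xi$ with $\ell=1$. It gives
$$\mathbb E\max_j|y_j-F_{\gamma^j}(X)|=O\Big(\frac\mu\epsilon\big(\log^2n+\Gamma L\log n\big)\Big).\tag{7}$$

Now take $s=0$, so that $\mu=k+1$, and apply Lemma 3. For the polynomial-time claim, choose $c_0\in(\sqrt2,c)$ and the second capacity system. ∎

If the threshold may also be approximate, the factor $k$ disappears and all thresholds can be released together.

**Corollary 1.** Fix $c>\sqrt2$ and $\eta>0$, and let $N,T\ge2$. A polynomial-time $\epsilon$-DP mechanism releases $y(k,r)$ for all $k\le N$ and $r\in[1,2^T]$ such that the largest distance of $y(k,r)$ from
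$$\big[\,q(X,k,cr),\ q(X,\lfloor(1+\eta)^2k\rfloor,r)\,\big]$$
has expectation $O(\epsilon^{-1}\log N\,\log T\,\log(T\log N))$.

*Proof.* Put $k_1=1$, $s_i=\lfloor\eta k_i\rfloor$ and $k_{i+1}=k_i+s_i+1$. Then $k_m\ge N$ for some $m=O(\log N)$. Run Algorithm 1 for each pair $(k_i,s_i)$, $i\le m$, with budget $\epsilon/m$. Each run has $\mu\le1+1/\eta$.

Answer threshold $k$ using the least $k_i\ge k$. Then $k_i\le(1+\eta)k$, so $k_i+s_i\le(1+\eta)^2k$. Applying (6) to all $mn$ outputs proves the claim. ∎

### 5.5 Lower Bound

**Theorem 5.** Fix $c\ge1$. Let $T$ be sufficiently large, $\delta\le\epsilon/(3T)$, and $N\ge2kA_d(c)T\ln T/\epsilon$. Every $(\epsilon,\delta)$-DP mechanism has error on $[1,2^T]$ at least
$$\Omega\Big(\frac k\epsilon\big(\log^2T+A_d(c)\log T\big)\Big).$$

*Proof.* In this proof put $n=\lfloor T/\log_2(2c)\rfloor$ and $r_j=(2c)^j$ for $j=1,\dots,n$. We prove the two terms separately.

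*First term.* Let $t=\lfloor1/\epsilon\rfloor$. Given bits $w_1,\dots,w_n$, build $t$ one-armed stars of radius $r_j$ for each $j$, and turn them on exactly when $w_j=1$. Then
$$q(X,k,r_i)=q(X,k,cr_i)=N-(k+1)t\sum_{j\le i}w_j .$$
Changing one bit moves $t$ records. By (1), the resulting estimates of the prefix sums are $(1,1/n)$-DP. Theorem 1 gives error $\Omega(kt\log^2n)$.

*Second term.* We may assume $A\ge2$, since otherwise the first term dominates. We use a packing argument [25]. Let $t=\lfloor\ln(n/5)/\epsilon\rfloor$, and build $t$ stars with $A$ arms at each radius $r_j$. In the database $X_j$, turn on exactly the stars of radius $r_j$. Always use the same $t$ records as hubs, so that any two of these databases differ in $t$ records.

The properties of stars give
$$q(X_j,k,r_j)=N-t-jtkA,\qquad q(X_i,k,cr_j)\ge N-t-(j-1)tkA\quad(i\ne j).$$
Call an index $j$ *low* if $y(r_j)<N-t-(j-\tfrac12)tkA$. Let $E_j$ be the event that $j$ is the only low index. On $X_j$, error less than $tkA/2$ implies $E_j$.

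The events $E_j$ are disjoint, so one of them has probability at most $1/n$ on $X_1$. By (1), its probability on $X_j$ is at most $e^{t\epsilon}\cdot2/n\le2/5$. The expected error on $X_j$ is therefore at least $3tkA/10$. ∎

Theorems 4 and 5 match up to a constant for every fixed $c>\sqrt2$.

**Remark.** For fixed $1<c\le\sqrt2$ and large $d$, the bounds match up to a factor $O(d^2\log d)$. To see this, take $c_0=c\sqrt{1-1/(2d)}$ and use the standard averaging over spherical caps.

For a unit vector $w$, the cap $\{v:\|v\|=1,\ \langle v,w\rangle\ge(2d)^{-1/2}\}$ lies in a ball of radius $c_0/c$. For uniformly random $w$, the second and fourth moments of $\langle v,w\rangle$ are $1/d$ and $3/(d(d+2))$. By the Paley–Zygmund inequality, the cap contains a given $v$ with probability at least $1/24$. Hence $A_d(c_0)\le24A_d(c)$. With $\gamma=\sqrt{c/c_0}$, bound (7) applies with $\Gamma=O(d^2)$ and $n=O(dT)$.

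## 6 Differentially Private Detection and Discovery

### 6.1 A Stable Detector

An analyst may want statistics of the outliers other than their number. For this we need the set of outliers itself to be stable. The set is kept by the curator and passed to a private mechanism.

**Algorithm 2** (Stable detection).

1. Give each record a counter $g_p=0$.
2. Scan the pairs of distinct records at distance at most $cr$, in lexicographic order of their indices. If both counters are below $k$, accept the pair and increase both by one.
3. Let $U=\{p:g_p<k\}$, and return $\hat O(X)=U\cap O(X,k,r)$.

Step 2 is the projection of [13], and the stability of its counters is due to that work. The new point is to run it at radius $cr$ and then intersect with the outliers at radius $r$.

**Theorem 6.** Algorithm 2 takes $O(N^2d)$ time and satisfies
$$O(X,k,cr)\subseteq\hat O(X)\subseteq O(X,k,r).$$
One insertion changes $\hat O$ by at most $k(A_d(c)+1)$ records. For every detector satisfying these inclusions, some insertion changes at least $kA_d(c)$ records.

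*Proof.* A record's counter is at most its number of neighbors within distance $cr$. This gives the first inclusion. The second inclusion and the running time are immediate.

Run the scan simultaneously on $X$ and on $X^+$, obtained by inserting $z$. Track the quantity $\Phi=\sum_{p\ne z}|g_p-g_p^+|$. An accepted pair containing $z$ increases $\Phi$ by at most one.

Suppose another pair is accepted in exactly one run. One of its endpoints has counter $k$ in the rejecting run and a smaller counter in the accepting run. Its term decreases by one, while the other endpoint's term increases by at most one. Thus $\Phi\le g_z^+$ at the end. Since $z\in U^+$ only if $g_z^+<k$, we obtain $|U\triangle U^+|\le k$.

Any other record on which $\hat O(X)$ and $\hat O(X^+)$ differ belongs to $U$ and lies in $B(z,r)$. Every pair within $U$ at distance at most $cr$ was accepted, so Lemma 1 applies to $U$. There are therefore at most $kA$ such records.

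For the lower bound, insert the hub of a star with $A$ arms. ∎

Consequently, suppose $\mathcal M$ is $\epsilon'$-DP under insertion or deletion of a record. Running $\mathcal M$ on the records of $\hat O(X)$ is then $2k(A+1)\epsilon'$-DP. Applying this to a noisy count attains the upper bound of Theorem 3 in $O(N^2d)$ time.

### 6.2 Top-$h$ Subspace Discovery

The subspace distance of [1] is a multiple of Euclidean distance, so Theorem 6 applies in each subspace $S$. Write $q_S$ and $\hat O_S$ for the count and the detector in $S$.

**Corollary 2.** Given $m\ge h$ subspaces of dimension at most $d'$, an $\epsilon$-DP mechanism reports $h$ of them with the following guarantee. With probability at least $1-\beta$, every reported $S$ and every unreported $S'$ satisfy
$$q_S(X,k,r)\ge q_{S'}(X,k,cr)-\frac{4hk(A_{d'}(c)+1)}{\epsilon}\ln\frac{hm}\beta .$$

*Proof.* The utility $|\hat O_S(X)|$ has sensitivity at most $2k(A_{d'}(c)+1)$. Run the exponential mechanism $h$ times on the subspaces not yet chosen, each time with budget $\epsilon/h$ and failure probability $\beta/h$. The inclusions of Theorem 6 give the claim. ∎

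The utility in [1] is normalized using the kissing number $K_{d'}$. Here the corresponding factor $A_{d'}(c)+1$ is at most $9$ for $c=3/2$, in every dimension.

## 7 Conclusion

We determined how the cost of privately counting outliers depends on the precision of the radius. The kissing number is replaced by $A_d(c)$, and the dependence on the dimension disappears exactly when $c>\sqrt2$. In that range, the whole curve of outlier counts has optimal error $\Theta(k\log^2T/\epsilon)$.

The results are theoretical, and we have not evaluated the mechanisms experimentally. Algorithm 1 solves a semidefinite program at each grid radius, so a faster surrogate would be useful. Two further questions remain. One is to remove the polynomial factor in $d$ between the all-radii bounds for $1<c\le\sqrt2$. The other is whether individual outlier scores, and not only their distribution, can be made stable across all radii.

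## References

[1] R. Okada, K. Fukuchi, K. Kakizaki, J. Sakuma. Differentially private analysis of outliers. arXiv:1507.06763, 2015.

[2] E. Knorr, R. Ng. Algorithms for mining distance-based outliers in large datasets. VLDB, 1998.

[3] S. Ramaswamy, R. Rastogi, K. Shim. Efficient algorithms for mining outliers from large data sets. SIGMOD, 2000.

[4] M. Ester, H.-P. Kriegel, J. Sander, X. Xu. A density-based algorithm for discovering clusters in large spatial databases with noise. KDD, 1996.

[5] K. Nissim, S. Raskhodnikova, A. Smith. Smooth sensitivity and sampling in private data analysis. STOC, 2007.

[6] H. Asif, P. Papakonstantinou, J. Vaidya. How to accurately and privately identify anomalies. CCS, 2019.

[7] J. Rauch, I. Olatunji, M. Khosla. Achieving differential privacy for $k$-nearest neighbors based outlier detection by data partitioning. arXiv:2104.07938, 2021.

[8] J. Gan, Y. Tao. DBSCAN revisited: mis-claim, un-fixability, and approximation. SIGMOD, 2015.

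[9] Y. Qiu, K. Yi. Approximate DBSCAN under differential privacy. arXiv:2508.08749, 2025.

[10] A. Andoni, P. Indyk, S. Mahabadi, S. Narayanan. Differentially private approximate near neighbor counting in high dimensions. NeurIPS, 2023.

[11] S. Kasiviswanathan, K. Nissim, S. Raskhodnikova, A. Smith. Analyzing graphs with node differential privacy. TCC, 2013.

[12] I. Kalemaj, S. Raskhodnikova, A. Smith, C. Tsourakakis. Node-differentially private estimation of the number of connected components. PODS, 2023.

[13] W.-Y. Day, N. Li, M. Lyu. Publishing graph degree distribution with node differential privacy. SIGMOD, 2016.

[14] I. Aden-Ali, A. Sealfon, A. Smith, T. Steinke, J. Ullman. Node differential privacy via node-stable graph projections. arXiv:2611.33672, 2026.

[15] R. Rankin. The closest packing of spherical caps in $n$ dimensions. Proc. Glasgow Math. Assoc. 2, 1955.

[16] R. Rankin, as in [15], Theorem 1. For FriendlyCore, cited as [15] in Section 1.1, see: E. Tsfadia, E. Cohen, H. Kaplan, Y. Mansour, U. Stemmer. FriendlyCore: practical differentially private aggregation. ICML, 2022.

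[17] L. Lovász. On the Shannon capacity of a graph. IEEE Trans. Inf. Theory 25, 1979.

[18] A. Schrijver. A comparison of the Delsarte and Lovász bounds. IEEE Trans. Inf. Theory 25, 1979.

[19] C. Dwork, M. Naor, T. Pitassi, G. Rothblum. Differential privacy under continual observation. STOC, 2010.

[20] T.-H. H. Chan, E. Shi, D. Song. Private and continual release of statistics. ACM TISSEC 14, 2011.

[21] C. Dwork, F. McSherry, K. Nissim, A. Smith. Calibrating noise to sensitivity in private data analysis. TCC, 2006.

[22] F. McSherry, K. Talwar. Mechanism design via differential privacy. FOCS, 2007.

[23] C. Harrison, E. Leeman. Tight lower bounds for differentially private continual counting. arXiv:2609.17650, 2026.

[24] M. Grötschel, L. Lovász, A. Schrijver. *Geometric Algorithms and Combinatorial Optimization.* Springer, 1988.

[25] M. Hardt, K. Talwar. On the geometry of differential privacy. STOC, 2010.
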